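# Tight Bounds for Stationary Feature Selection with Human Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm repeatedly chooses which features a human may consult, and the human learns about each feature by using it. Noti, Donahue, Kleinberg and Oren proved that if features are independent and discounting is exponential, then it is optimal to show one fixed subset forever. Guan, Raman and Fang later showed that such stationary sequences can be arbitrarily bad when features are correlated and the human imputes the missing ones.

We extend the stationarity theorem to general time preferences, covariance matrices and selection constraints. A subset chosen by an explicit index has loss at most $\Gamma\kappa$ times the optimum, where $\kappa$ is the condition number of the covariance matrix and $\Gamma$ is an explicit function of the discount schedule. For uncorrelated features the factor is exact for every schedule, and the product is exact for every pair of values $(\Gamma,\kappa)$. We also obtain a necessary and sufficient condition for stationary sequences to be optimal. For a human who imputes, and whose relative coefficient errors are at most $B$, the worst-case factor under exponential discounting is $\Theta(\kappa+(\kappa-1)^2B^2)$.

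## 1 Introduction

An algorithm that selects information for a person also determines what that person gets to practice. Consider a doctor who diagnoses patients using tests chosen by an algorithm. An unfamiliar test causes mistakes at first and becomes useful with experience. The algorithm must decide which tests are worth this cost, and when to introduce them.

Noti, Donahue, Kleinberg and Oren [8] formalized this problem. Their main result (Theorem 5.5 in [8]) says that timing plays no role: some optimal sequence of feature subsets is *stationary*, and it can be found by sorting. They assume independent features, exponential discounting, a cardinality budget, and one learning curve shared by all features. They leave correlated features as an open direction. Guan, Raman and Fang [4] studied a human who uses correlations to fill in the missing test results, and found that stationary sequences can then lose an unbounded factor. We determine when stationarity is optimal and how much it loses otherwise.

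**A Tradeoff in the Timing of Learning.** There are several reasons to vary the selected subset. The designer may care disproportionately about the first patients. Mistakes on two correlated tests may reinforce each other, so that the tests are better learned one at a time. A doctor who imputes a missing test may also benefit from seeing it briefly.

> **Tradeoff 1** (*Simplicity vs. Timing*). A fixed subset is easy to compute and deploy, but it makes all learning start at once. A changing subset can schedule learning for the moments at which mistakes cost least.

We measure this tradeoff by the *stationarity gap*: the loss of the best stationary sequence divided by the optimal loss.

**Model Summary.** The outcome is $y=\sum_{i=1}^n a_ix_i$, and the covariance matrix $\Sigma$ of the features has condition number $\kappa$. At each step $t\ge0$:

- The algorithm selects a subset $A_t$ from a given family of feasible subsets.
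- The human predicts $y$ using their current coefficients. A *direct* human uses only the selected features, as in [8]. An *imputing* human first estimates the other features, as in [4].
- The human's coefficients for the selected features improve.

The algorithm minimizes the mean squared error, with step $t$ weighted by $d_t$.

**Example.** Suppose there is one test, with $a_1=1$ and unit variance. The doctor's squared coefficient error is $2$ at the first use and $0$ afterwards. There are five patients, with weights $(\frac12,\frac18,\frac18,\frac18,\frac18)$.

| Sequence | Never test | Always test | Test from the second patient on |
|---|---|---|---|
| Loss | $1$ | $1$ | $\mathbf{3/4}$ |

The gap is $4/3$. Our results show that for these weights no instance with uncorrelated features has a larger gap, whatever its size, constraints or learning curves.

**Summary of Analytical Results.** Our main result is Theorem 6.3. It gives an explicit index whose maximizing subset, shown forever, has loss at most

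$$\Gamma(d)\cdot\kappa\cdot\big(r+\sqrt{1+r^2}\big)^2$$

times the optimum. Here $\Gamma(d)$ is the worst gap of a single-feature instance (Definition 4.1). For a direct human $r=0$. For an imputing human $r=B(\kappa-1)/(2\sqrt\kappa)$, where $B$ bounds the initial relative errors. Under a cardinality budget, the subset is found in $O(n\log n)$ time. We complement this bound as follows.

- For uncorrelated features, the worst gap is exactly $\Gamma(d)$ for every $d$ (Theorem 5.2).
- For a direct human, the product $\Gamma\kappa$ is best possible for every pair of values (Proposition 6.4). Stationary sequences are always optimal if and only if $\Sigma$ is diagonal and $\Gamma(d)=1$ (Theorem 6.6).
- For an imputing human and exponential discounting, the bound is tight within a factor of $\min\{4,\kappa\}$ for all $\kappa>1$ and $B>0$ (Proposition 6.5).
- Under the Small-Set Expansion Hypothesis, no efficient algorithm improves on the factor $\kappa$ for a direct human. For an imputing human with no bound on $B$, every constant-factor approximation is NP-hard, even with a budget of one feature (Section 6.4).

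## 2 Related Literature

The closest works are [8] and [4]. The stationarity theorem of [8] is the case of Theorem 5.2 with exponential discounting, a budget and a common learning curve. Its proof is an exchange argument that repeatedly lengthens a stationary suffix. Our proof instead draws a random subset from the early part of the sequence.

For an imputing human with Gaussian features, [4, Theorem 3.1] shows that the gap is unbounded for every non-diagonal covariance matrix. That paper also proves that optimal sequences are eventually stationary under a uniqueness condition, rules out an FPTAS, and gives an additive approximation whose running time is exponential in $n$. We give a multiplicative guarantee in polynomial time for their Gaussian squared-loss model. It shows that, for a fixed covariance matrix, an unbounded gap requires both imputation and unbounded relative errors.

With uncorrelated features, the problem is an instance of planning for improving bandits. Over a fixed undiscounted horizon, Heidari, Kearns and Roth [5] showed that playing a single arm is optimal. Song et al. [10] extended this to arbitrary feasible families with additive rewards. They also treat rewards that lie between two additive functions, and we use the same kind of comparison in Section 6.1. For exponential discounting, our Lemma 5.1 reduces to a standard fact about Gittins indices: the index of an improving arm is its discounted average reward (see [11] for this style of argument). For other schedules we need a different sampling distribution.

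Berry and Fristedt [2] identified *regular* discount sequences as those under which a one-armed Bayesian bandit is a stopping problem. The condition arising here is weaker, and is known in reliability theory as *new better than used* [1]. Lemma 6.1 is a form of the classical Wielandt and Kantorovich inequalities [6]. Proposition 6.7 uses a known connection between small-set expansion and sparse quadratic optimization (see, e.g., [3]).

## 3 Model and Preliminaries

The feature vector $x\in\mathbb R^n$ has mean zero and a positive definite covariance matrix $\Sigma$. Let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues, and let $\kappa=\Lambda/\lambda$. The outcome is $y=a^\top x$. An error in the intercept, or independent noise, adds the same nonnegative constant to every loss. This preserves all our upper bounds, so we omit both.

We do not require the features to be standardized. Losses do not depend on the units of the features, so our bounds may be applied in whichever units make $\kappa$ smallest. In particular, we take $\Sigma=I$ for uncorrelated features.

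### 3.1 The Human

Let $m_i(t)$ count the selections of feature $i$ before step $t$. The human's coefficient at step $t$ is $h_{i,t}=a_i-e_i(m_i(t))$, where $e_i(\cdot)$ is the *error curve* of feature $i$. We assume only that $|e_i(m)|$ is nonincreasing in $m$.

The *$\phi$-convergent* dynamics of [8] are the special case $e_i(m)^2=\phi(m)e_i(0)^2$, with a common nonincreasing $\phi$ satisfying $\phi(0)=1$ and $\phi(m)\to0$. Learning is *one-shot* if $\phi(m)=0$ for all $m\ge1$. All our lower bounds hold for $\phi$-convergent dynamics.

For $A\subseteq[n]$ with complement $\bar A$, define

$$K_A=\Sigma_{AA}^{-1}\Sigma_{A\bar A},\qquad R_A=\Sigma_{\bar A\bar A}-\Sigma_{\bar AA}K_A .$$

A *direct* human predicts $h_A^\top x_A$. An *imputing* human predicts $h_A^\top x_A+h_{\bar A}^\top K_A^\top x_A$. The vector $K_A^\top x_A$ is the best linear estimate of $x_{\bar A}$, and for Gaussian features it is the conditional expectation used in [4]. The two humans coincide when $\Sigma$ is diagonal.

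**Claim 3.1.** *Let $e=a-h$. For a direct human, $MSE(A,h)=u^\top\Sigma u$, where $u_A=e_A$ and $u_{\bar A}=a_{\bar A}$. For an imputing human,*

$$MSE(A,h)=a_{\bar A}^\top R_A\,a_{\bar A}+(e_A+K_Ae_{\bar A})^\top\Sigma_{AA}(e_A+K_Ae_{\bar A}).$$

*Proof.* The direct human's residual is $u^\top x$. The imputing human's residual is

$$a_{\bar A}^\top(x_{\bar A}-K_A^\top x_A)+(e_A+K_Ae_{\bar A})^\top x_A.$$

The vector $x_{\bar A}-K_A^\top x_A$ has covariance $R_A$ and is uncorrelated with $x_A$. ∎

### 3.2 The Algorithm

The algorithm knows the instance and commits to a sequence $\mathcal S=(A_t)_{t\ge0}$ of sets from a nonempty family $\mathcal F\subseteq2^{[n]}$. A *budget* $k$ is the family of all sets of size at most $k$. Other families can express unequal test costs or incompatible tests.

A *discount schedule* is a sequence $d_t\ge0$ with $d_0>0$ and $\sum_td_t=1$. Exponential discounting is $d_t=(1-\delta)\delta^t$. We write

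$$W_t=\sum_{s<t}d_s,\qquad D_t=1-W_t,\qquad d(T)=\sum_{t\in T}d_t\quad\text{for } T\subseteq\mathbb N=\{0,1,\dots\}.$$

The loss of a sequence is $L(\mathcal S)=\sum_td_t\,MSE(A_t,h_t)$. We write $L(A)$ for the loss of the stationary sequence that always selects $A$. The *gap* of an instance is $\min_{A\in\mathcal F}L(A)/\inf_{\mathcal S}L(\mathcal S)$.

## 4 Warm-up: Selecting a Single Feature

Consider one feature with $a_1=1$ and unit variance. Suppose that its squared error is $1/W_M$ during its first $M$ uses and zero afterwards. Never selecting it and always selecting it both have loss $1$. Selecting it exactly at the steps in $T$ has loss $d(\mathbb N\setminus T)+d(T[M])/W_M$. Here $T[M]$ denotes the $M$ smallest elements of $T$, or all of $T$ if $|T|<M$.

**Definition 4.1.** The *timing factor* $\Gamma(d)$ is given by

$$\frac1{\Gamma(d)}=\inf_{T\subseteq\mathbb N,\;M\ge1}\Big(d(\mathbb N\setminus T)+\frac{d(T[M])}{W_M}\Big).$$

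Taking $T=\mathbb N$ shows that $\Gamma(d)\ge1$. The expression is at least $d_0$ whether or not $0\in T$, so $\Gamma(d)\le1/d_0$. The instances above prove the following.

**Observation 4.2.** *For every $d$, there are $\phi$-convergent instances with $n=k=1$ whose gaps approach $\Gamma(d)$.*

When later steps never matter more than earlier ones, it suffices to consider a delayed start.

**Claim 4.3.** *If $d$ is nonincreasing, then*

$$1-\frac1{\Gamma(d)}=\sup_{s\ge0,\;M\ge1}\frac{D_{s+M}-D_sD_M}{1-D_M}.\tag{1}$$

*Proof.* For $T=\{s,s+1,\dots\}$, the expression in Definition 4.1 equals

$$1-D_s+\frac{D_s-D_{s+M}}{1-D_M}=1-\frac{D_{s+M}-D_sD_M}{1-D_M}.$$

We show that no other set does better. If $|T|<M$, the expression is at least $1$, which is its value at $s=0$. Otherwise, write the largest element of $T[M]$ as $s+M-1$. Then $d(\mathbb N\setminus T)\ge W_{s+M}-d(T[M])$, so the expression is at least

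$$W_{s+M}+(1/W_M-1)\,d(T[M]).$$

Since $d$ is nonincreasing, $d(T[M])\ge W_{s+M}-W_s$. Substituting gives the value of the set $\{s,s+1,\dots\}$. ∎

We evaluate (1) for three types of schedule.

- *Exponential discounting or a fixed horizon.* Here $D_{s+M}\le D_sD_M$, so $\Gamma=1$.
- *Present bias* [7]. Let $d$ be proportional to $(1,\beta\delta,\beta\delta^2,\dots)$, with $0<\beta\le1$. For $t\ge1$ we have $D_t=q\delta^{t-1}$, where $q=\beta\delta/(1-\delta+\beta\delta)\le\delta$. For $s\ge1$ the ratio in (1) is $q(\delta-q)\delta^{s+M-2}/(1-q\delta^{M-1})$, which is largest at $s=M=1$. Hence
$$\Gamma=\frac1{1-q\delta(1-\beta)}\le\frac1\beta.\tag{2}$$
- *Hyperbolic tails.* If $D_t=\nu/(\nu+t)$ with $\nu>0$, the ratio is $\nu s/((\nu+s)(\nu+s+M))<1/4$. Hence $1<\Gamma\le4/3$.

## 5 Feature Selection with General Time Preferences

In this section $\Sigma=I$. We show that the single-feature instances of Section 4 are the worst of all instances.

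### 5.1 Sampling a Subset from a Sequence

Given a sequence, we will draw a random step $\tau$ and show $A_\tau$ forever. One distribution for $\tau$ must work for all features at once. The right choice is $d$ restricted to the earliest $1/\Gamma(d)$ of its mass. Writing $\Gamma=\Gamma(d)$, define

$$\pi_t=\min\{1,\Gamma W_{t+1}\}-\min\{1,\Gamma W_t\}.$$

This is a probability distribution on $\mathbb N$, and $\pi_t\le\Gamma d_t$ for every $t$.

**Lemma 5.1.** *Let $T=\{t_0<t_1<\cdots\}\subseteq\mathbb N$ be finite or infinite, and let $g:\mathbb N\to[0,\infty)$ be nonincreasing. Then*

$$\pi(T)\sum_{t}d_t\,g(t)\;\le\;\Gamma\sum_m d_{t_m}\,g(m).$$

*Proof.* Let $g(\infty)$ be the limit of $g$, and write

$$g(m)=g(\infty)+\sum_{M\ge1}\big(g(M-1)-g(M)\big)\mathbf 1[m<M].$$

All coefficients are nonnegative and both sides of the lemma are linear in $g$. It therefore suffices to treat the constant function and the step functions. For the constant function, the claim is $\pi(T)\le\Gamma d(T)$, which holds termwise. For $g(m)=\mathbf 1[m<M]$, the claim is

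$$\pi(T)\le\Gamma\,\frac{d(T[M])}{W_M}.\tag{3}$$

If $\pi(T\setminus T[M])=0$, then $\pi(T)\le\Gamma d(T[M])$, and (3) follows from $W_M\le1$.

Otherwise, choose $t^*\in T\setminus T[M]$ with $\pi_{t^*}>0$. Then $\Gamma W_{t^*}<1$, so $\pi_t=\Gamma d_t$ for all $t<t^*$. Let $T'=T\cup\{t^*,t^*+1,\dots\}$. We have $T'[M]=T[M]$, and every step outside $T'$ precedes $t^*$. Therefore

$$\pi(T)\le\pi(T')=1-\Gamma\,d(\mathbb N\setminus T')\le\Gamma\,\frac{d(T'[M])}{W_M},$$

where the last inequality is Definition 4.1 applied to $T'$. This proves (3). ∎

### 5.2 The Exact Gap of Stationary Sequences

Let $G_i=\sum_td_t\,e_i(t)^2$ be the cost of learning feature $i$ from the start.

**Theorem 5.2.** *Suppose $\Sigma=I$, and let $A^*$ maximize $\sum_{i\in A}(a_i^2-G_i)$ over $A\in\mathcal F$. Then $L(A^*)\le\Gamma(d)L(\mathcal S)$ for every sequence $\mathcal S$. For every $d$, no smaller factor holds for all instances.*

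*Proof.* By Claim 3.1, $L(A)=\sum_{i\notin A}a_i^2+\sum_{i\in A}G_i$. Thus $A^*$ is a best stationary choice.

Fix $\mathcal S$, let $T_i=\{t:i\in A_t\}$, and draw $\tau$ from $\pi$. The set $A_\tau$ is feasible and contains $i$ with probability $\pi(T_i)$. Using $\pi_t\le\Gamma d_t$, and Lemma 5.1 with $g=e_i^2$, we get

$$\begin{aligned}
L(A^*)\le\mathbb E\,L(A_\tau)&=\sum_i\Big(\pi(\mathbb N\setminus T_i)\,a_i^2+\pi(T_i)\,G_i\Big)\\
&\le\Gamma\sum_i\Big(d(\mathbb N\setminus T_i)\,a_i^2+\sum_{t\in T_i}d_t\,e_i(m_i(t))^2\Big)=\Gamma\,L(\mathcal S).
\end{aligned}$$

Tightness is Observation 4.2. ∎

Together with Claim 4.3, this gives the following characterization.

**Corollary 5.3.** *Let $d$ be nonincreasing. Every instance with uncorrelated features has an optimal sequence that is stationary if and only if $D_{s+M}\le D_sD_M$ for all $s,M$.*

The regular schedules of [2], which satisfy $D_{t+1}^2\ge D_tD_{t+2}$, meet this condition because their ratios $D_{t+1}/D_t$ are nonincreasing. Some irregular schedules also meet it, such as $\frac1{10}(2,2,2,1,1,1,1)$.

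Theorem 5.2 also covers forgetting. If interruptions leave the human with errors larger than $|e_i(m_i(t))|$, then stationary losses are unchanged and all other losses can only grow.

## 6 Feature Selection with Correlated Features

### 6.1 The General Guarantee

For an imputing human, let $B$ satisfy $|e_i(0)|\le B|a_i|$ for all $i$. The same bound then holds at all later steps. No such bound is needed for a direct human. Define

$$\sigma=\frac{\kappa-1}{2\sqrt\kappa},\qquad r=\begin{cases}0&\text{for a direct human,}\\ B\sigma&\text{for an imputing human,}\end{cases}\qquad\theta=\sqrt{1+r^2}.$$

**Lemma 6.1.** *For every $A$, the eigenvalues of $\Sigma_{AA}$ and $R_A$ lie in $[\lambda,\Lambda]$, and the operator norm of $K_A$ is at most $\sigma$.*

*Proof.* The first statement holds because $\Sigma_{AA}$ is a principal submatrix of $\Sigma$, and $R_A^{-1}$ is a principal submatrix of $\Sigma^{-1}$.

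For the second, $(\Lambda I-\Sigma)(\Sigma-\lambda I)\succeq0$ gives $\Sigma^2\preceq(\Lambda+\lambda)\Sigma-\Lambda\lambda I$. Take the $(A,A)$ block and multiply by $\Sigma_{AA}^{-1}$ on the left and right. This yields

$$I+K_AK_A^\top\preceq(\Lambda+\lambda)\Sigma_{AA}^{-1}-\Lambda\lambda\,\Sigma_{AA}^{-2}\preceq\frac{(\Lambda+\lambda)^2}{4\Lambda\lambda}I=(1+\sigma^2)I.$$

The second inequality follows by maximizing $(\Lambda+\lambda)z-\Lambda\lambda z^2$ over real $z$. ∎

Next we compare the error with a function that is additive over features.

**Lemma 6.2.** *Let $Q=\theta^2\|a_{\bar A}\|^2+\|e_A\|^2$. For both types of human,*

$$\lambda(1-r/\theta)\,Q\le MSE(A,h)\le\Lambda(1+r/\theta)\,Q.$$

*Proof.* For a direct human $Q=\|u\|^2$, so the lemma follows from Claim 3.1.

For an imputing human, put $p=\|a_{\bar A}\|$, $q=\|e_A\|$ and $E=p^2+\|e_A+K_Ae_{\bar A}\|^2$. By Lemma 6.1, $\lambda E\le MSE\le\Lambda E$ and $\|K_Ae_{\bar A}\|\le rp$. Since $2\theta pq\le Q$, both of the numbers

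$$p^2+(q\pm rp)^2=Q\pm2rpq$$

lie between $(1-r/\theta)Q$ and $(1+r/\theta)Q$. The triangle inequality now gives the upper bound on $E$. It also gives the lower bound when $q\ge rp$.

If $q<rp$, then $Q\le(\theta^2+r^2)p^2\le\theta(\theta+r)p^2$. Since $(\theta-r)(\theta+r)=1$, we get $(1-r/\theta)Q\le p^2\le E$. ∎

**Theorem 6.3.** *Let $A^*$ maximize $\sum_{i\in A}\big((1+r^2)a_i^2-G_i\big)$ over $A\in\mathcal F$. For every sequence $\mathcal S$,*

$$L(A^*)\le\Gamma(d)\,\kappa\,\big(r+\sqrt{1+r^2}\big)^2\,L(\mathcal S).$$

*Proof.* Let $L'$ be the loss in the instance with identity covariance, coefficients $\theta a$, and the same error curves. Its error at each step is the quantity $Q$ of Lemma 6.2. By Theorem 5.2, $L'(A^*)\le\Gamma L'(\mathcal S)$. Hence

$$L(A^*)\le\Lambda(1+r/\theta)L'(A^*)\le\Gamma\Lambda(1+r/\theta)L'(\mathcal S)\le\Gamma\kappa\,\frac{\theta+r}{\theta-r}\,L(\mathcal S).$$

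Finally, $(\theta+r)/(\theta-r)=(\theta+r)^2$. ∎

Imputation raises the weight on $a_i^2$ in the index, because an omitted feature still passes its coefficient error into the prediction. For example, suppose that each initial belief lies between $0$ and $2a_i$. We may then take $B=1$, which gives $r+\theta=\sqrt\kappa$ and a factor of $\Gamma\kappa^2$.

### 6.2 Tightness of the Guarantee

For a direct human, the worst case arises when mistakes on many weakly correlated features reinforce each other.

**Proposition 6.4.** *Fix $\kappa_0,\gamma\ge1$. Over instances with a direct human, $\kappa\le\kappa_0$ and $\Gamma(d)\le\gamma$, the supremum of the gap is exactly $\gamma\kappa_0$. This holds even with unit variances, budget $k=n$ and one-shot learning. For $\gamma=1$ it holds with exponential discounting.*

*Proof.* The upper bound is Theorem 6.3. For the lower bound, take unit variances and a common correlation $(\kappa_0-1)/(n+\kappa_0-1)$. Then $\lambda=n/(n+\kappa_0-1)$, and the all-ones vector has eigenvalue $\Lambda=\kappa_0\lambda$. Let $a_i=\eta>0$ and $e_i(0)=1$ for all $i$, with one-shot learning. Use the weights $(1,\beta\delta,\beta\delta^2,\dots)$ with $\beta=1/\gamma$. By (2), $\Gamma\le\gamma$. We leave the weights unnormalized, which does not affect ratios.

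Always selecting $[n]$ has loss $n\Lambda$. Every other stationary sequence has loss at least $\lambda\eta^2\beta\delta/(1-\delta)$, which exceeds $n\Lambda$ for $\delta$ close to $1$.

Now consider $A_t=\{1,\dots,\min(t,n)\}$, so that $A_0=\emptyset$. By the triangle inequality for standard deviations, its error is at most $(n\eta)^2$ at step $0$ and at most $(1+n\eta)^2$ at steps $1,\dots,n$. Afterwards the error is zero. For $\delta$ close to $1$, the gap is therefore at least

$$\frac{n\Lambda}{(n\eta)^2+\beta n(1+n\eta)^2}.$$

As $\eta\to0$ this tends to $\gamma\Lambda$, and $\Lambda\to\kappa_0$ as $n\to\infty$. ∎

We turn to an imputing human. Part (a) below quantifies the mechanism of [4, Theorem 3.1]. Parts (b) and (c) use errors that change sign, which $\phi$-convergence permits.

**Proposition 6.5.** *Fix $\kappa>1$ and $B>0$. Over $\phi$-convergent instances with these parameters, an imputing human, a budget and exponential discounting, the supremum of the gap is at least each of the following:*

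- *(a) $1+r^2$, even with one-shot learning;*
- *(b) $(r+\theta)^2$;*
- *(c) $(\kappa+1)/2+\kappa r^2$.*

*Proof.* In (b) and (c) we use error curves of constant magnitude. Multiplying every $e_i(m)$ by $w^m$, with $0<w<1$, makes them $\phi$-convergent with $\phi(m)=w^{2m}$. For fixed $\delta$, the loss of each sequence converges to its original value as $w\to1$, by dominated convergence. Such curves therefore suffice.

*Parts (a) and (b).* Take $n=2$, $k=1$, unit variances and correlation $\rho=(\kappa-1)/(\kappa+1)$. Let $a_2=(1-\rho^2)^{-1/2}$ and $e_2(0)=Ba_2$, so that $\rho e_2(0)=r$. By Claim 3.1, selecting $\{1\}$ has error $1+(e_1+\rho e_2)^2$. Every set omitting feature $1$ has error at least $\lambda a_1^2$. Choose $a_1$ large enough that $\{1\}$ is the best stationary set and $|e_1(0)|\le Ba_1$.

Compare this with selecting $\{2\}$ once and $\{1\}$ thereafter. The weight of the first step vanishes as $\delta\to1$.

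For (a), let $e_1\equiv0$ and $e_2(m)=0$ for $m\ge1$. The ratio of losses tends to $1+r^2$.

For (b), let $e_1\equiv\theta$ and $e_2(m)=-e_2(0)$ for $m\ge1$. The ratio tends to

$$\frac{1+(\theta+r)^2}{1+(\theta-r)^2}=(\theta+r)^2.$$

*Part (c).* Take $n=4$ and $k=2$. Let $u_\pm=(1,\pm1,0,0)/\sqrt2$, $v_\pm=(0,0,1,\pm1)/\sqrt2$ and $b=2\kappa/(\kappa+1)$. Define $\Sigma u_+=\kappa u_+$ and $\Sigma v_+=v_+$. On the span of $(u_-,v_-)$, let $\Sigma$ act by

$$\begin{pmatrix}b&b\sigma\\ b\sigma&\kappa+1-b\end{pmatrix}.$$

This block has trace $\kappa+1$ and determinant $\kappa$, so the eigenvalues of $\Sigma$ are $1$ and $\kappa$.

Let $A=\{1,2\}$ and $a_3=a_4=1/\sqrt2$. Identifying vectors with their restrictions to $A$ or $\bar A$, we have

$$a_{\bar A}^\top R_Aa_{\bar A}=1,\qquad K_Av_-=\sigma u_-,\qquad \Sigma_{AA}u_+=\kappa u_+,\qquad \Sigma_{AA}u_-=bu_-.$$

Put $z=r+1/(br)$. For a positive integer $N$, define

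$$e_1(m)=e_2(m)=(-1)^{\lfloor m/N\rfloor}\frac z{\sqrt2},\qquad e_3(m)=-e_4(m)=(-1)^m\frac B{\sqrt2}.$$

If $A$ is always selected, then $e_A=\pm zu_+$ and $K_Ae_{\bar A}=ru_-$ at every step. Hence $L(A)=1+\kappa z^2+br^2$. Choose $a_1=a_2$ large enough, independently of $N$, that $A$ is the best stationary set and the relative errors are at most $B$.

Now select $\{1\}$ for $N$ steps, and then repeat the following round forever: select $A$ for $N$ steps and $\{3,4\}$ for one step. When $A$ is selected in round $j=0,1,\dots$, we have

$$e_A=-(-1)^jzu_-\qquad\text{and}\qquad K_Ae_{\bar A}=(-1)^jru_-.$$

The error at these steps is $1+b(z-r)^2$. At all other steps it is bounded independently of $N$. Letting $\delta\to1$ and then $N\to\infty$ shows that the supremum of the gap is at least

$$\frac{\kappa z^2}{1+b(z-r)^2}=\frac{\kappa(1+br^2)}b=\frac{\kappa+1}2+\kappa r^2.\qquad∎$$

Under exponential discounting, the upper bound of Theorem 6.3 is $\kappa(r+\theta)^2\le2\kappa+4\kappa r^2$. It is thus within a factor of $\kappa$ of (b), and within a factor of $4$ of (c). In particular, the worst gap lies between

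$$\frac{\kappa+1}2+\frac{(\kappa-1)^2B^2}4\qquad\text{and}\qquad2\kappa+(\kappa-1)^2B^2.$$

### 6.3 When Is a Stationary Sequence Always Optimal?

We exclude the trivial schedule $d_0=1$, under which only one step matters.

**Theorem 6.6.** *Fix $\Sigma$ and a schedule $d$ with $d_0<1$, and consider a direct human. Every instance with this $\Sigma$ and $d$ has an optimal sequence that is stationary if and only if $\Sigma$ is diagonal and $\Gamma(d)=1$.*

*Proof.* Sufficiency is Theorem 5.2, after rescaling the features.

For necessity we use budget $n$. A feature with $a_i=0$ and $e_i\equiv0$ has no effect on the loss, so we may embed smaller instances. Observation 4.2 then shows that $\Gamma(d)=1$ is necessary.

Suppose that $\Sigma$ is not diagonal, say $\Sigma_{12}\ne0$. Let $a_2=1$, $e_2\equiv0$ and $e_1(0)=z=-\Sigma_{22}/\Sigma_{12}$, with one-shot learning. The sequence $\{1\},\{1,2\},\{1,2\},\dots$ has loss

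$$\ell=d_0(z^2\Sigma_{11}+2z\Sigma_{12}+\Sigma_{22})=d_0(z^2\Sigma_{11}-\Sigma_{22}).$$

A stationary set containing both features has loss $\ell+d_0\Sigma_{22}$. One containing feature $1$ but not feature $2$ has loss $\ell+(1-d_0)\Sigma_{22}$. One omitting feature $1$ has loss at least $\lambda a_1^2$, which exceeds $\ell$ for large $a_1$. ∎

### 6.4 Computing Near-Optimal Sequences

As in [8], assume that each $G_i$ can be evaluated in constant time. Given $r$, Theorem 6.3 requires one linear optimization over $\mathcal F$. For a budget, this amounts to sorting the indices and keeping up to $k$ of the largest positive ones, in $O(n\log n)$ time. We now give two limits on what other efficient algorithms can achieve. Both use exponential discounting.

The Small-Set Expansion Hypothesis [9] states that for every $\eta>0$ there is $\mu>0$ for which the following problem is NP-hard. Given a regular graph on $n$ vertices with normalized adjacency matrix $P$, and $s=\mu n$, distinguish between two cases:

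- *Yes:* some set $C$ of size $s$ has $\mathbf 1_C^\top P\mathbf 1_C\ge(1-\eta)s$.
- *No:* every set $C$ of size $s$ has $\mathbf 1_C^\top P\mathbf 1_C\le\eta s$.

**Proposition 6.7.** *Assume this hypothesis, and fix a rational $\kappa>1$. For a direct human and condition number at most $\kappa$, approximating the optimal loss within any constant factor below $\kappa$ is NP-hard.*

*Proof.* Fix a small $\varepsilon\in(0,1)$ and let $\eta=\varepsilon^3$. We may assume $s\ge2$. Set $\Sigma=\kappa I-(\kappa-1)P^2$, whose eigenvalues lie in $[1,\kappa]$. Let $a_i=1$, $e_i\equiv0$ and $k=n-s$. The optimal loss is the minimum, over omitted sets $C$ with $|C|\ge s$, of

$$f(C)=\kappa|C|-(\kappa-1)\|P\mathbf 1_C\|^2.$$

In the Yes case, Cauchy–Schwarz gives a set of size $s$ with $\|P\mathbf 1_C\|^2\ge(1-\eta)^2s$. The optimum is then at most $(1+2\eta\kappa)s$.

Consider the No case. If $|C|\ge\kappa s$, then $f(C)\ge|C|\ge\kappa s$. Otherwise, let $U=C\cup\{v:(P\mathbf 1_C)_v\ge\varepsilon\}$. The entries of $P\mathbf 1_C$ lie in $[0,1]$ and sum to $|C|$, so $|U|\le2\kappa s/\varepsilon$. A uniformly random $s$-subset of $U$ contains any given pair of its vertices with probability at least $s^2/(2|U|^2)$. Averaging the No condition over these subsets gives

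$$\mathbf 1_U^\top P\mathbf 1_U\le2\eta|U|^2/s\le8\varepsilon\kappa^2s.$$

Hence $\|P\mathbf 1_C\|^2\le\varepsilon|C|+\mathbf 1_U^\top P\mathbf 1_U\le9\varepsilon\kappa^2s$, and $f(C)\ge(1-9\varepsilon\kappa^2)\kappa s$. The ratio between the two cases tends to $\kappa$ as $\varepsilon\to0$. ∎

The next result strengthens the exclusion of an FPTAS in [4, Theorem 5.1]. It shows that a guarantee in terms of $\kappa$ alone is out of reach for an imputing human, even with nonstationary sequences.

**Proposition 6.8.** *Fix $\kappa_0>1$ and an integer $c\ge1$. For an imputing human with no bound on $B$, approximating the optimal loss within a factor of $c$ is NP-hard. This holds even with $k=1$, one-shot learning and $\kappa\le\kappa_0$.*

*Proof.* We reduce from Subset Sum, with positive integers $z_1,\dots,z_N$ and target $Z\ge1$. Fix a rational $\varepsilon\in(0,1/2]$ with $(1+\varepsilon)/(1-\varepsilon)\le\kappa_0$. Put

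$$\rho=\frac\varepsilon{N+1},\qquad H=4+\max_j(z_j/\rho)^2,\qquad\delta=1-\frac1{2cNH}.$$

The features are $0,1,\dots,N+1$, with unit variances. The only nonzero correlations are $\Sigma_{0j}=\rho$ for $1\le j\le N$ and $\Sigma_{0,N+1}=(1-\delta)\rho$. The eigenvalues of $\Sigma$ lie in $[1-\varepsilon,1+\varepsilon]$. Let $a_0=2$, let all other coefficients be zero, and set

$$e_0(0)=0,\qquad e_j(0)=\frac{z_j}\rho\quad(1\le j\le N),\qquad e_{N+1}(0)=-\frac Z{(1-\delta)\rho}.$$

Claim 3.1 gives the following bounds on the error at a single step.

- Until feature $N+1$ has been selected, selecting $\{0\}$ has error $(\sum_{j\in J}z_j-Z)^2$, where $J\subseteq\{1,\dots,N\}$ is the set of features not yet selected.
- Any selection other than $\{0\}$ has error at least $4\lambda\ge2$.
- Selecting $\{j\}$, for $1\le j\le N$, has error at most $H$.
- The first selection of $\{N+1\}$ has error at least $e_{N+1}(0)^2\ge1/(1-\delta)$.

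If some subset sums to $Z$, select each of the other features in $\{1,\dots,N\}$ once, and then select $\{0\}$ forever. The loss is at most $(1-\delta)NH=1/(2c)$.

If no subset sums to $Z$, consider any sequence, and let $\tau\le\infty$ be the first step at which it selects $N+1$. All earlier steps have error at least $1$. The loss is therefore at least $(1-\delta^\tau)+\delta^\tau=1$. ∎

## 7 Discussion

A fixed subset of features remains a good choice well beyond the setting in which it is exactly optimal. With uncorrelated features, its worst-case cost depends only on the discount schedule and is already visible with one feature. Selection constraints and differences between learning curves add nothing to it. Correlation multiplies the cost by at most the condition number. A further loss arises when the human applies mistaken coefficients to features that they have not seen.

Several questions remain open. For an imputing human, our bounds differ by a factor of up to $4$. The constructions that achieve this use errors that change sign. For errors that keep their sign, Proposition 6.5(a) matches the upper bound only within a factor of $4\kappa$. Our lower bounds on the gap for correlated features also let $\delta$ approach $1$, and we do not determine the exact gap for a fixed $\delta$. Finally, it would be interesting to treat random learning in which the algorithm observes the human's progress and adapts to it.

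## References

[1] R. E. Barlow and F. Proschan. *Statistical Theory of Reliability and Life Testing.* Holt, Rinehart and Winston, 1975.

[2] D. A. Berry and B. Fristedt. Bernoulli one-armed bandits—arbitrary discount sequences. *Annals of Statistics*, 7(5):1086–1105, 1979.

[3] S. O. Chan, D. Papailiopoulos, and A. Rubinstein. On the approximability of sparse PCA. In *COLT*, 2016.

[4] Y. Guan, N. Raman, and F. Fang. Human decision-making with AI assistance under correlated features. arXiv:2606.20628, 2026.

[5] H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. In *IJCAI*, 2016.

[6] R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.

[7] D. Laibson. Golden eggs and hyperbolic discounting. *Quarterly Journal of Economics*, 112(2), 1997.

[8] G. Noti, K. Donahue, J. Kleinberg, and S. Oren. AI-assisted decision making with human learning. In *EC*, 2025. Full version: arXiv:2502.13062.

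[9] P. Raghavendra and D. Steurer. Graph expansion and the unique games conjecture. In *STOC*, 2010.

[10] S. Song, Y. Yoon, S. Wang, W. Chen, and J. Ok. Combinatorial rising bandits. arXiv:2412.00798, 2024.

[11] R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.
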